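\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dvg}{\nabla\cdot}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The surface height determines the currents in a viscous rotating shallow water basin with a no-slip coast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the currents of the non-linear wind-driven shallow water model of Jiang and Ghil can be recovered from the surface height. We prove that two solutions with locally Lipschitz velocities, driven by the same wind and having the same height during a time interval, have the same currents. The basin only needs a smooth piece of no-slip coast where the Coriolis parameter is not zero. There is no restriction on the Reynolds or Rossby numbers and no genericity assumption. We then consider subcritical flows obeying given regularity bounds, with a wind that is analytic in space. For these flows, finitely many local averages of the height per time window, taken in an arbitrarily small open region, suffice to recover the state in the whole basin. A variational observer, defined by a global minimization on each window, converges exponentially from every initial guess. With $N$ measurements per window and uncorrelated noise of size $\sigma$, its residual error is $O(\sigma/\sqrt N)$, uniformly in time. The rate of convergence is explicit, but the required number of measurements is not.
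\end{abstract}

\section{Introduction}

Satellites measure the height of the sea surface, whereas ocean forecasts need the currents. Whether the history of the mass field determines the velocity is a founding question of data assimilation, going back to Charney, Halem and Jastrow \cite{CHJ}. Auroux and Bonnabel \cite{AB} addressed it with observers whose corrections are convolutions of the height error with isotropic kernels. They studied the convergence for a tank linearized around rest. There, steady divergence-free currents leave the surface flat and cannot be seen. They also ran their observer on the non-linear wind-driven ocean model of \cite{JJG,JG}, and recovered the main currents numerically. They left open the analysis of this model, and the case of measurements that are sparse in space and time. This paper deals with these two problems.

The rigorous results we know of do not cover this situation. With measurements of the height or density only, convergence has been proved for linearized equations \cite{AAR,KKP}, and for non-linear flows with small velocities in one dimension \cite{GGK}, where there is no vorticity to recover. The results of \cite{F,FPS} on multi-dimensional compressible flows use measurements of both density and velocity throughout the domain. Temperature alone is enough in a planetary geostrophic model \cite{FLT}, in which the velocity is a linear function of the temperature. The closest work on the two-dimensional non-linear shallow water equations is that of Ghil, Shkoller and Yangarber \cite{GSY}. From the continuity and divergence equations they derived an exact diagnostic system for the velocity, in terms of the height and its time derivatives. This system is elliptic only under a condition on the flow, and is of mixed type in general.

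Measurements confined to a subdomain have been studied for the two-dimensional Navier-Stokes equations, the velocity itself being measured. Analytic attractors are parametrized by nodal values \cite{FKR}, and nudging recovers a flow up to a prescribed error if its radius of analyticity is large \cite{BBJ}. For the same equations, the statistical rate $1/\sqrt N$ is obtained in \cite{KN} from velocity measurements over the whole domain.

Our first contribution is a global observability theorem for the model of \cite{JJG,JG} (Theorem \ref{thm1}). We start from the divergence equation, as in \cite{GSY}, but we use it only on the coast. There the Coriolis force makes the wall shear an explicit function of the height. Parabolic unique continuation then carries this information across the basin, so no ellipticity condition is needed. The theorem becomes false if one removes the rotation, the viscosity or the no-slip condition.

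Our second contribution is a Lipschitz estimate of the whole state by the past height on an arbitrary open set $\omega$, with exponential forgetting of the initial state (Theorem \ref{thm2}). It concerns subcritical flows with given, arbitrarily large, regularity bounds. When $\omega$ is not the whole basin, the wind is assumed analytic in space. The flows are not assumed analytic, and the equations do not smooth the height in finite time. We show instead that subcriticality damps the small scales of the height, and that this forces solutions with an infinite past to be analytic.

The estimate is then applied to observer design (Theorem \ref{thm3}). The observer is a cycled 4D-Var scheme \cite{LDT}, in which the misfit is smoothed by an isotropic Gaussian kernel as in \cite{AB}. Under the assumptions of Theorem \ref{thm2}, it converges globally and exponentially from finitely many measurements per window, and is robust to noise and to model errors. We make no claim about the convergence of the nudging observer of \cite{AB} itself.

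Section \ref{sec:model} presents the model and proves observability. Section \ref{sec:local} treats measurements on a subdomain. Section \ref{sec:obs} is devoted to the observer, and Section \ref{sec:ccl} discusses what remains open. An abstract lemma is proved in the appendix.

\section{Wind-driven basin and observability}\label{sec:model}

\subsection{Shallow water model}

The basin $\Omega\subset\RR^2$ is a bounded connected Lipschitz open set, for instance the square of \cite{AB}. The state is $U=(h,m)$, where $h$ is the height, $v$ the velocity and $m=hv$ the transport. The model of \cite{JJG,JG}, as used in \cite{AB}, is
\begin{align}
\partial_t h+\dvg m&=0,\label{mass}\\
\partial_t m-A\Delta m+\dvg F(U)+Bm&=\tau,\qquad m=0\ \text{ on }\partial\Omega,\label{mom}
\end{align}
with
$$
F(U)=\frac{m\otimes m}{h}+\frac{gh^2}{2}\,\mathrm{Id},\qquad Bm=fm^\perp+Rm,\qquad m^\perp=(-m_2,m_1).
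$$
Here $A>0$ is the viscosity, $g>0$ the reduced gravity, $R\ge0$ the friction and $f=f_0+\beta x_2$ the Coriolis parameter. The wind $\tau\in L^\infty((0,\infty)\times\Omega)^2$ is known. Our standing assumption is:
\begin{quote}
There is a non-empty relatively open arc $\Gamma\subset\partial\Omega$, of class $C^2$, on which $f\ne0$.
\end{quote}
For a piecewise smooth basin, this holds as soon as $f$ is not identically zero.

We write $\norm{\cdot}$ for the norm of $L^2(\Omega)$. The space $H^1_0$ is normed by $\norm{\nabla\,\cdot\,}$, and $\norm{\cdot}_{-1}$ is the dual norm on $H^{-1}(\Omega)$. The letter $K$ denotes constants which may change from line to line. For a compact interval $I$, let $\EE(I)$ be the space of pairs $(h,m)\in C(I;L^2)^3$ such that
$$
\partial_th\in L^2(I;L^2),\qquad m\in L^2(I;H^1_0)^2,\qquad \partial_tm\in L^2(I;H^{-1})^2,
$$
with the sum of these four norms.

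A \emph{flow} on $I$ is a bounded $U\in\EE(I)$, with $\inf h>0$, which satisfies \eqref{mass}. Its \emph{residual} $r[U]\in L^2(I;H^{-1})^2$ is the left side of \eqref{mom} minus $\tau$. It accounts for model errors, such as an error on the wind. A \emph{solution} is a flow with zero residual.

\subsection{Error equation}

Let $U_1,U_2$ be two flows with velocities $v_1,v_2$, and let $W=(\eta,n)=U_1-U_2$. Set
\begin{equation}\label{coef}
u=\frac{v_1+v_2}{2},\qquad C=g\,\frac{h_1+h_2}{2}\,\mathrm{Id}-\frac{v_1\otimes v_2+v_2\otimes v_1}{2}.
\end{equation}
Expanding the products gives the exact identity $F(U_1)-F(U_2)=u\otimes n+n\otimes u+\eta C$. Hence $LW=(0,r[U_1]-r[U_2])$, where
\begin{equation}\label{L}
LW=\bigl(\partial_t\eta+\dvg n,\ \ \partial_tn-A\Delta n+\dvg(u\otimes n+n\otimes u+\eta C)+Bn\bigr).
\end{equation}
If $W\in\EE([s,t])$ and $LW=(p,q)$, testing the second equation with $n$ gives
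\begin{equation}\label{energy}
\frac{d}{dt}\norm n^2+A\norm{\nabla n}^2\le K_0\bigl(\norm\eta^2+\norm n^2+\norm q_{-1}^2\bigr).
\end{equation}
Together with $\norm{\partial_t\eta}\le\norm{\nabla n}+\norm p$ and Gronwall's lemma, this yields
\begin{equation}\label{gronwall}
\norm W_{\EE([s,t])}\le K\bigl(\norm{W(s)}+\norm{LW}_{L^2(s,t;L^2\times H^{-1})}\bigr).
\end{equation}
Apart from the model, $K$ depends only on upper bounds for $\abs u$, $\abs C$ and $t-s$.

\subsection{Observability of the non-linear system}

\begin{thm}\label{thm1}
Let $U_1,U_2$ be two solutions of \eqref{mass}-\eqref{mom} on an interval $I$ of positive length. Assume that their velocities are Lipschitz in $x$ on each compact subset of $\Omega\cup\Gamma$, uniformly in $t$. If $h_1=h_2$ on $I\times\Omega$, then $v_1=v_2$ on $I\times\Omega$.
\end{thm}

The mechanism is easily seen on a solution that is smooth up to the coast. Take the divergence of \eqref{mom}, use \eqref{mass}, and evaluate on $\Gamma$, where $m=0$ and $\nabla m$ has rank at most one. One finds
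\begin{equation}\label{wall}
f\,\mathrm{curl}\,m=\frac g2\Delta(h^2)-\partial_t^2h+(A\Delta-R)\partial_th+\frac{2(\partial_th)^2}{h}-\dvg\tau\qquad\text{on }\Gamma.
\end{equation}
This is an exact form of geostrophic balance, and its right side does not contain the velocity. So the height supplies the missing Cauchy datum for the parabolic equation \eqref{mom}.

\subsection{Proof of Theorem \ref{thm1}}

We use the following classical property (see \cite{SS}, and \cite[Theorem 4.1]{ESS} for vector-valued functions).
\begin{quote}
\emph{Unique continuation.} Let $G\subset\RR^2$ be open and connected, and let $J$ be an open interval. Let $n:J\times G\to\RR^2$ satisfy $n,\nabla n,\nabla^2n,\partial_tn\in L^2_{loc}$ and $\abs{\partial_tn-A\Delta n}\le c\,(\abs n+\abs{\nabla n})$, with $c\in L^\infty_{loc}$. If $n$ vanishes on $J\times G_0$ for some non-empty open set $G_0\subset G$, then $n=0$.
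\end{quote}
Theorem \ref{thm1} follows by applying the next lemma to $U_1-U_2$.

\begin{lem}\label{lem:coast}
Let $u$ be bounded, zero on $\Gamma$, and Lipschitz in $x$ on compact subsets of $\Omega\cup\Gamma$, uniformly in $t$. If $W=(0,n)\in\EE(I)$ and $LW=0$, then $n=0$.
\end{lem}

\noindent\emph{Proof.} The equations read
\begin{equation}\label{par}
\dvg n=0,\qquad \partial_tn-A\Delta n=-(n\cdot\nabla)u-(u\cdot\nabla)n-(\dvg u)n-Bn.
\end{equation}
The right side is locally square integrable up to $\Gamma$. Let $J$ be the interior of $I$. By local regularity for the heat equation with Dirichlet condition, $\nabla^2n$ and $\partial_tn$ are square integrable on compact subsets of $J\times(\Omega\cup\Gamma)$.

Since $\dvg n=0$, we have $\partial_i\partial_j(u_in_j+n_iu_j)=2\partial_i(n_j\partial_ju_i)$, with summation over $i,j$. The divergence of the second equation of $LW=0$ is therefore
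\begin{equation}\label{Z}
\dvg Z=0,\qquad Z=2(n\cdot\nabla)u+fn^\perp.
\end{equation}
For almost every $t$, \eqref{Z} holds in $\Omega$ and $n(t)$ is locally $H^2$ up to $\Gamma$. Fix such a $t$.

Near a point of $\Gamma$, rotate the axes so that $\Omega$ is $\{x_2>\psi(x_1)\}$, with $\psi\in C^2$. Put $\mathbf T=(1,\psi')$ and $\mathbf N=\mathbf T^\perp=(-\psi',1)$. Let $b$ be the trace of $\partial_2n$ on $\Gamma$. As $n=0$ on $\Gamma$, the trace of $\partial_1n$ is $-\psi'b$. So $\dvg n=0$ gives $b\cdot\mathbf N=0$, that is, $b=b_1\mathbf T$.

For a function $w$, write $w_\eps(s,y)=w(s,\psi(s)+\eps y)$, $0<y<1$. Since $n\in H^2$,
\begin{equation}\label{blow}
\eps^{-1}n_\eps\longrightarrow y\,b_1(s)\,\mathbf T(s)\quad\text{in }L^2(ds\,dy)\quad\text{as }\eps\to0.
\end{equation}
Let $\chi$ be smooth with small support, and let $\theta\in C_c^\infty(0,1)$ have integral $1$. Testing \eqref{Z} with $\chi(x_1)\,\theta\bigl((x_2-\psi(x_1))/\eps\bigr)$ gives
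$$
\iint\Bigl((Z_1)_\eps\,\chi'\theta+\eps^{-1}Z_\eps\cdot\mathbf N\,\chi\theta'\Bigr)\,ds\,dy=0.
$$
The first term tends to $0$, because $\abs Z\le K\abs n$. In the second one, $\nabla u$ is bounded, so $\eps^{-1}n_\eps$ may be replaced by its limit \eqref{blow}. Now $((\mathbf T\cdot\nabla)u)_\eps=\partial_su_\eps$ is bounded, and $u_\eps\to0$ uniformly. Hence $\partial_su_\eps\to0$ weakly-$*$ in $L^\infty$. Only the Coriolis term remains. Since $\int y\theta'\,dy=-1$, we get
$$
\int f\,b_1\abs{\mathbf N}^2\chi\,ds=0.
$$
As $\chi$ is arbitrary and $f\ne0$, it follows that $b=0$.

Thus $n$ and $\nabla n$ have zero trace on $J\times\Gamma$. Extend $n$ by zero to the union $G$ of $\Omega$ and a small disc centred on $\Gamma$. By \eqref{par}, the extension satisfies the assumptions of the unique continuation property, so $n=0$. \hfill$\square$

\subsection{Role of rotation, viscosity and the coast}

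In each of the following examples, two different smooth solutions have the same height and the same wind.

\paragraph{No rotation} Let $f=0$, let $\Omega$ be the unit disc, and let $k>0$ be a zero of the Bessel function $J_1$. Take $h$ constant and $m=\pm e^{-(Ak^2+R)t}J_1(k\abs x)\,x^\perp/\abs x$. Both signs give a solution for the wind $\tau=\dvg(m\otimes m)/h$.

\paragraph{No viscosity} Let $A=R=0$, $\tau=0$, let $f$ be constant and $0\in\Omega$. A vortex $v=w(\abs x)x^\perp$ is steady when $gh'(s)=s(w^2+fw)(s)$, with $s=\abs x$. Take $w=w_0\pm w_1$, where $w_0$ has small support and equals $-f/2$ on the support of $w_1$. Then $w^2+fw$ does not depend on the sign, and neither does $h$.

\paragraph{Slippery coast} In a disc with a stress-free impermeable boundary, let $R=0$, $\tau=0$, and let $f\ne0$ be constant. Both $v=0$ and $v=-fx^\perp$ are steady solutions with a flat surface.

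\section{Height measured on a subdomain}\label{sec:local}

\subsection{Admissible flows}

Fix $c_0>0$, $\alpha\in(0,1]$ and $M>0$. Fix also a number $M_O$ for each open set $O\subset\Omega$ whose closure lies in $\Omega\cup\Gamma$. A flow is \emph{admissible} if, at all times,
\begin{equation}\label{adm}
gh-\abs v^2\ge c_0,\qquad \norm{U}_{C^{0,\alpha}(\overline\Omega)}\le M,\qquad \norm U_{W^{4,\infty}(O)}\le M_O\ \text{ for all such }O.
\end{equation}
On an unbounded interval, this is required on every compact subinterval.

The first condition says that the currents are slower than gravity waves, i.e. that the flow is subcritical. The other two are a priori bounds of arbitrary size. Only H\"older continuity is asked at the corners of the basin. No relation is imposed between these constants and $A$, $R$ or $f$.

The height is measured on a non-empty open set $\omega\subset\Omega$, which need not touch the coast. We assume:
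\begin{quote}
(H) Either $\omega=\Omega$, or the wind is analytic in space, uniformly in time: for each compact $Q\subset\Omega$ there is $K_Q$ such that $\abs{\partial_x^\nu\tau}\le K_Q^{\abs\nu+1}\nu!$ on $(0,\infty)\times Q$, for all multi-indices $\nu$.
\end{quote}
The usual double-gyre wind, a sinusoidal function of $x_2$, satisfies (H).

Let $\kappa$ be the largest constant such that $\norm{\nabla\eta}_{-1}\ge\kappa\norm\eta$ for all $\eta\in L^2(\Omega)$ with zero mean. It depends only on the shape of $\Omega$, and $0<\kappa\le1$ by the inequality of Ne\v cas \cite[Chapter I]{GR}. We set
$$
\gamma_*=\kappa^2c_0/A.
$$

\subsection{Stability study on the non-linear system}

\begin{thm}\label{thm2}
Assume (H) and let $0<\gamma<\gamma_*$. There is a constant $K$ such that any two admissible flows, on any interval $[t_0,t]\subset[0,\infty)$, satisfy
\begin{equation}\label{main}
\begin{split}
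\norm{U_1(t)-U_2(t)}\le{}& Ke^{-\gamma(t-t_0)}\norm{U_1(t_0)-U_2(t_0)}\\
&+K\Bigl(\int_{t_0}^te^{-2\gamma(t-s)}d(s)^2\,ds\Bigr)^{1/2},
\end{split}
\end{equation}
where $d=\norm{h_1-h_2}_{H^{-1}(\omega)}+\norm{r[U_1]}_{-1}+\norm{r[U_2]}_{-1}$.
\end{thm}

In particular, two admissible solutions with the same height on $\omega$ approach each other exponentially in the whole basin, however unstable they may be. Although \eqref{wall} contains third derivatives of the height, estimate \eqref{main} only involves a negative norm of it. This is what will make the observer robust to noise.

\subsection{Proof of Theorem \ref{thm2}}

We first prove that the error decays up to compact terms. We deduce that errors with an infinite past are analytic. A compactness argument then reduces the theorem to Lemma \ref{lem:coast}.

Throughout, $u$ and $C$ are given by \eqref{coef} for two admissible flows. They are uniformly bounded in $C^{0,\alpha}(\overline\Omega)$, and
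\begin{equation}\label{Cprop}
C\ge c_0\,\mathrm{Id}\ \text{ in }\overline\Omega,\qquad C\text{ is a multiple of Id on }\partial\Omega.
\end{equation}
Indeed $2(v_1\cdot\xi)(v_2\cdot\xi)\le\abs{v_1}^2+\abs{v_2}^2$ for a unit vector $\xi$, and the velocities vanish on $\partial\Omega$.

We shall use Ehrling's inequality. If $\mathcal K$ is a compact operator and $\mathcal J$ a bounded injective operator, defined on the same Hilbert space, then for every $\eps>0$
\begin{equation}\label{ehrling}
\norm{\mathcal Kw}\le\eps\norm w+K_\eps\norm{\mathcal Jw}.
\end{equation}
(Otherwise a weak limit $w$ of unit vectors would satisfy $\mathcal Jw=0$ and $\norm{\mathcal Kw}\ge\eps$.)

\paragraph{Damping of the small scales}
For $\eta\in L^2(\Omega)$, define $z[\eta]\in H_0^1(\Omega)^2$ by
\begin{equation}\label{z}
\int_\Omega\nabla z[\eta]:\nabla w=\int_\Omega\eta\,\dvg w\qquad\text{for all }w\in H^1_0(\Omega)^2,
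\end{equation}
and put $P\eta=\nabla z[\eta]$. Then $\norm{P\eta}=\norm{\nabla\eta}_{-1}\le\norm\eta$. Multipliers of this type are standard for compressible fluids \cite{Lions}.

\begin{lem}\label{lem:garding}
For each $\eps>0$ there is $K$, independent of the flows and of time, such that
$$
\int_\Omega\eta\,C:P\eta\ \ge\ (\kappa^2c_0-\eps)\norm\eta^2-K\norm\eta_{-1}^2\qquad\text{for all }\eta\in L^2(\Omega).
$$
\end{lem}

\noindent\emph{Proof.} We first check that $\eta\mapsto\chi P\eta-P(\chi\eta)$ is compact on $L^2$ when $\chi$ is smooth on $\overline\Omega$. Let $z=z[\eta]$ and $y=\chi z-z[\chi\eta]$. Using \eqref{z} with the test functions $\chi y$ and $y$, we get
$$
\norm{\nabla y}^2\le K\bigl(\norm\eta\,\norm y+\norm z\,\norm{\nabla y}\bigr).
$$
If $\eta\to0$ weakly in $L^2$, then $y$ and $z$ are bounded in $H^1_0$ and tend to $0$ in $L^2$. Hence $\chi P\eta-P(\chi\eta)=\nabla y-z\otimes\nabla\chi$ tends to $0$ in $L^2$, as claimed.

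Cover $\overline\Omega$ by finitely many discs $D_j$ with centres $x^j$ and radii at most $\varrho$. We choose them so that either $x^j\in\partial\Omega$ or $\overline{D_j}\subset\Omega$. Take $\chi_j\in C_c^\infty(D_j)$ with $\sum\chi_j^2=1$ on $\overline\Omega$, and put $\eta_j=\chi_j\eta$. Call a term \emph{negligible} if it is bounded by $\norm\eta\,\norm{\mathcal K\eta}$, with $\mathcal K$ compact and independent of $C$. By the first step and the H\"older bound on $C$, up to negligible terms,
$$
\int\eta\,C:P\eta\ \ge\ \sum_j\int\eta_j\,C(x^j):P\eta_j-K_1\varrho^\alpha\norm\eta^2,
$$
where $K_1$ does not depend on the covering.

If $x^j\in\partial\Omega$, then $C(x^j)=c\,\mathrm{Id}$ with $c\ge c_0$, and by \eqref{z}
$$
\int\eta_j\,C(x^j):P\eta_j=c\norm{P\eta_j}^2\ge\kappa^2c_0\Bigl(\norm{\eta_j}^2-\frac1{\abs\Omega}\Bigl(\int\eta_j\Bigr)^2\Bigr).
$$
The last term is negligible.

If $\overline{D_j}\subset\Omega$, let $\Pi_j$ be the Newtonian potential of $\eta_j$, so that $\Delta\Pi_j=\eta_j$ in $\RR^2$. The field $z[\eta_j]-\nabla\Pi_j$ is harmonic in $\Omega$, and its $L^2(\Omega)$ norm is at most $K\norm\eta$. Its gradient on $D_j$ thus depends compactly on $\eta$. Up to a negligible term we may replace $P\eta_j$ by $\nabla^2\Pi_j$, and Plancherel's formula gives
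$$
\int\eta_j\,C(x^j):\nabla^2\Pi_j=\int_{\RR^2}\frac{\xi\cdot C(x^j)\xi}{\abs\xi^2}\,\abs{\hat\eta_j(\xi)}^2\,d\xi\ge c_0\norm{\eta_j}^2.
$$
We sum over $j$, take $K_1\varrho^\alpha\le\eps/2$, and bound the negligible terms by \eqref{ehrling}, with $\mathcal J$ the embedding of $L^2$ in $H^{-1}$. \hfill$\square$

\medskip
The next estimate is of quasi-stability type, in the sense of \cite{CL}.

\begin{lem}\label{lem:quasi}
Let $0<\gamma<\gamma_*$. There is $K$, independent of the flows and of $s<t$, such that every $W\in\EE([s,t])$ with $LW=(p,q)$ satisfies
\begin{equation}\label{quasi}
\begin{split}
\norm{W(t)}^2\le{}&Ke^{-2\gamma(t-s)}\norm{W(s)}^2+K\norm{W(t)}_{-1}^2\\
&+K\int_s^te^{-2\gamma(t-t')}\bigl(\norm W_{-1}^2+\norm p^2+\norm q_{-1}^2\bigr)\,dt'.
\end{split}
\end{equation}
\end{lem}

\noindent\emph{Proof.} Let $z=z[\eta]$. It belongs to $H^1(s,t;H^1_0)$, and $\partial_tz=z[p-\dvg n]$. By \eqref{z},
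$$
\int\nabla n:\nabla z=\int\eta\,\dvg n=\int\eta p-\frac12\frac d{dt}\norm\eta^2.
$$
Testing the equation for $n$ with $z$ therefore gives
\begin{multline*}
\frac d{dt}\Bigl(\frac A2\norm\eta^2-\int n\cdot z\Bigr)+\int\eta\,C:P\eta\\
=A\int\eta p-\int n\cdot\partial_tz-\int(u\otimes n+n\otimes u):\nabla z+\int Bn\cdot z-\langle q,z\rangle.
\end{multline*}
The right side is at most $K\norm W(\norm p+\norm q_{-1})+K\norm n(\norm{\nabla n}+\norm\eta)$.

Let $\eps=(\kappa^2c_0-\gamma A)/4$ and $\mu=\eps/K_0$, with $K_0$ as in \eqref{energy}. Put
$$
E=\frac A2\norm\eta^2-\int n\cdot z+\mu\norm n^2.
$$
Adding $\mu$ times \eqref{energy}, and using Lemma \ref{lem:garding} and Young's inequality, we obtain
$$
\frac{dE}{dt}+2\gamma E+\frac{\mu A}2\norm{\nabla n}^2\le K\bigl(\norm\eta_{-1}^2+\norm n^2+\norm p^2+\norm q_{-1}^2\bigr).
$$
Since $\norm n^2\le\norm n_{-1}\norm{\nabla n}$, it follows that
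$$
\frac{dE}{dt}+2\gamma E\le K\bigl(\norm W_{-1}^2+\norm p^2+\norm q^2_{-1}\bigr).
$$
Finally $\abs{\int n\cdot z}\le\norm n_{-1}\norm\eta$, so
$$
\frac A4\norm\eta^2+\mu\norm n^2-\frac1A\norm n_{-1}^2\le E\le K\norm W^2.
$$
Integration in time gives \eqref{quasi}. \hfill$\square$

\paragraph{Errors with an infinite past}
Let $D$ be a disc with $\overline D\subset\Omega$, let $\ell\in\{0,1,2\}$ and $\lambda\ge0$. We denote by $X^\ell_\lambda$ and $Y^\ell_\lambda$ the Banach spaces of pairs defined for $t\le0$, supported in $\overline D$, for which the following norms are finite:
\begin{align*}
\norm W_{X^\ell_\lambda}&=\sup_{t\le0}\ e^{\lambda t}\sum_{\abs\nu\le\ell}\norm{\partial_x^\nu W}_{\EE([t-1,t])},\\
\norm G_{Y^\ell_\lambda}&=\sup_{t\le0}\ e^{\lambda t}\sum_{\abs\nu\le\ell}\norm{\partial_x^\nu G}_{L^2(t-1,t;L^2\times H^{-1})}.
\end{align*}

\begin{lem}\label{lem:below}
Let $L$ be associated with two admissible flows on $(-\infty,0]$, and let $0\le\lambda<\gamma_*$. If $D$ is small enough, then $\norm W_{X^\ell_\lambda}\le K\norm{LW}_{Y^\ell_\lambda}$ for all $W\in X_\lambda^\ell$ and $\ell=0,1,2$.
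\end{lem}

\noindent\emph{Proof.} Since $H^1_0\subset L^4$, a function $w$ supported in $\overline D$ satisfies $\norm w_{-1}\le K\abs D^{1/4}\norm w$. Let $S=\sup_{t\le0}e^{\lambda t}\norm{W(t)}$, which is finite. Apply \eqref{quasi} with a rate in $(\lambda,\gamma_*)$ and let $s\to-\infty$. This gives
$$
S^2\le K\abs D^{1/2}S^2+K\norm{LW}^2_{Y^0_\lambda},
$$
with $K$ independent of $D$. For small $D$ the first term is absorbed, and \eqref{gronwall} gives the case $\ell=0$.

For $\ell=1,2$, apply the case $\ell-1$ to $\partial_iW$. The commutator is
$$
[\partial_i,L]W=\bigl(0,\ \dvg(\partial_iu\otimes n+n\otimes\partial_iu+\eta\,\partial_iC)+(\partial_if)n^\perp\bigr).
$$
By \eqref{adm}, its norm in $Y^{\ell-1}_\lambda$ is at most $K\norm W_{X_\lambda^{\ell-1}}$, which is already estimated. \hfill$\square$

\medskip
We obtain analyticity by Angenent's parameter trick \cite{An}, with localized translations as in \cite{EPS}. That an infinite past can replace parabolic smoothing is a known principle for damped equations \cite{HR}. Lemma \ref{lem:below} does not give surjectivity, so we need the following substitute for the implicit function theorem. It is proved in the appendix.

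\begin{lem}\label{lem:ift}
Let $X,Y$ be Banach spaces, and let $\Phi$ be an analytic map from a neighbourhood of $(0,0)$ in $\RR^2\times X$ to $Y$. Assume that $\Phi(0,0)=0$, and that $\mathcal L=\partial_w\Phi(0,0)$ satisfies $\norm w_X\le K\norm{\mathcal Lw}_Y$ for all $w\in X$. Let $w(a)$ be defined for small $a\in\RR^2$, with $\Phi(a,w(a))=0$ and $w(a)\to w(0)=0$ as $a\to0$. Then $a\mapsto w(a)$ is analytic near $0$.
\end{lem}

\begin{lem}\label{lem:analytic}
Let $L$ be associated with two admissible solutions on $(-\infty,0]$, for a bounded wind satisfying the analytic bounds of (H) on this interval. Let $W=(\eta,n)$ belong to $\EE(I)$ for all compact $I\subset(-\infty,0]$. Assume $LW=0$ and $\norm{W(t)}\le e^{-\gamma t}$, where $0<\gamma<\gamma_*$. Then $\eta(t,\cdot)$ is real analytic in $\Omega$ for every $t\le0$.
\end{lem}

\noindent\emph{Proof.} Fix $\lambda\in(\gamma,\gamma_*)$ and a point of $\Omega$. Let $D$ be a disc centred at this point, so small that Lemma \ref{lem:below} applies with the weights $0$ and $\lambda$. Let $\chi\in C_c^\infty(D)$ equal $1$ on a smaller concentric disc $D'$. For small $a\in\RR^2$, the map $\Theta_a(x)=x+\chi(x)a$ is a diffeomorphism of $\Omega$, and
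$$
(\partial_iw)\circ\Theta_a=\partial_i^a(w\circ\Theta_a),\qquad \partial_i^a=\partial_i-\frac{\partial_i\chi}{1+a\cdot\nabla\chi}\,a\cdot\nabla.
$$
The coefficients of $\partial_i^a$ are analytic in $a$ near $0$, with values in any fixed space $C^k(\overline\Omega)$.

\emph{The two solutions.} Let $U$ be one of them. Write \eqref{mass}-\eqref{mom} as $\mathcal N_0(U)=0$. Let $\mathcal N_a$ be obtained from $\mathcal N_0$ on replacing $\partial_i$, $f$, $\tau$ by $\partial_i^a$, $f\circ\Theta_a$, $\tau\circ\Theta_a$. Set
$$
\Phi(a,w)=\mathcal N_a(U+w),\qquad w(a)=U\circ\Theta_a-U,
$$
so that $\Phi(a,w(a))=0$.

For $w\in X^2_0$, the function $\Phi(a,w)$ vanishes outside $\overline D$. Moreover $\Phi$ is analytic near $(0,0)$ from $\RR^2\times X^2_0$ to $Y^2_0$. For the flux, this holds because $X_0^2\subset L^\infty_tH^2_x$, because $H^2$ of a disc is a Banach algebra, and because $h\ge c_0/g$. For the wind it follows from (H). The remaining terms are affine in $w$, with coefficients analytic in $a$.

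The derivative $\partial_w\Phi(0,0)$ is the operator \eqref{L} associated with the pair $(U,U)$. It is bounded below by Lemma \ref{lem:below}. Near $\overline D$, by \eqref{adm} and the equations, $U$ is bounded in $W^{4,\infty}$, $\partial_th$ in $W^{3,\infty}$ and $\partial_tm$ in $W^{2,\infty}$, uniformly in time. Hence $\norm{w(a)}_{X^2_0}\le K\abs a$.

By Lemma \ref{lem:ift}, $w(a)$ is analytic with values in $X^2_0$, and so in $L^\infty((-\infty,0)\times\Omega)$. In view of \eqref{coef}, $u\circ\Theta_a$ and $C\circ\Theta_a$ are also analytic in $a$ with values in $L^\infty$.

\emph{The error.} Let $L_a$ be obtained from $L$ on replacing $\partial_i$ by $\partial_i^a$ and composing the coefficients with $\Theta_a$. Now set
$$
\Phi(a,w)=L_a(W+w),\qquad w(a)=W\circ\Theta_a-W.
$$
Again $\Phi(a,w(a))=0$. By \eqref{gronwall}, $\norm W_{\EE([t-1,t])}\le Ke^{-\gamma t}$. By the previous step, $\Phi$ is thus analytic near $(0,0)$ from $\RR^2\times X^0_\lambda$ to $Y^0_\lambda$. Its derivative $\partial_w\Phi(0,0)=L$ is bounded below.

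Composition with $\Theta_a$ is uniformly bounded and strongly continuous in $a$ on $L^2$, $H^1_0$ and $H^{-1}$. So $w(a)\to0$ in $\EE(I)$ for each compact $I$. As $\lambda>\gamma$, large negative times contribute uniformly little to the norm, and $w(a)\to0$ in $X^0_\lambda$.

Lemma \ref{lem:ift} now shows that $a\mapsto\eta(t,\cdot+a)$ is analytic with values in $L^2(D')$. Its Taylor coefficients are the $\partial_x^\nu\eta(t)/\nu!$. Hence $\norm{\partial_x^\nu\eta(t)}_{L^2(D')}\le K_t^{\abs\nu+1}\nu!$, and $\eta(t)$ is analytic in $D'$ by Sobolev's embedding. \hfill$\square$

\paragraph{Compactness}
Consider a sequence of admissible flows on a compact interval $I$, with bounded winds and with residuals bounded in $L^2(I;H^{-1})$. It is bounded in $\EE(I)$: apply \eqref{gronwall} with $u=0$, $C=0$, and $\dvg F(U)$ moved to the right side. So it is equicontinuous in time with values in $H^{-1}$, and it takes values in a compact subset of $C(\overline\Omega)$. By Ascoli's theorem:
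\begin{quote}
(C) A subsequence converges uniformly on $I\times\overline\Omega$, and weakly in the Sobolev spaces defining $\EE(I)$, to an admissible flow. The left sides of \eqref{mom} converge weakly in $L^2(I;H^{-1})$ to that of the limit.
\end{quote}

\paragraph{End of the proof}
Suppose that, for each integer $k\ge1$, \eqref{main} fails with $K=k$ for some pair $U_1^k,U_2^k$ on some interval $[t_0,t]$. It still fails if $t$ is replaced by a time at which $e^{\gamma s}\norm{U_1^k(s)-U_2^k(s)}$ is maximal on $[t_0,t]$. Translate that time to $0$, together with the wind. The interval becomes $[-T_k,0]$.

Let $S_k=\norm{U_1^k(0)-U_2^k(0)}$. These numbers are positive and bounded. The functions $W^k=(U_1^k-U_2^k)/S_k$ satisfy
\begin{gather}
\norm{W^k(0)}=1,\qquad\norm{W^k(s)}\le e^{-\gamma s}\quad(-T_k\le s\le0),\label{norm1}\\
e^{-\gamma T_k}\norm{W^k(-T_k)}+\frac1{S_k}\Bigl(\int_{-T_k}^0e^{2\gamma s}d_k(s)^2\,ds\Bigr)^{1/2}\le\frac1k.\label{norm2}
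\end{gather}
They solve $L^kW^k=(0,q^k)$, where $L^k$ is associated with $U_1^k,U^k_2$ and $\norm{q^k}_{-1}\le d_k/S_k$. If a subsequence of $T_k$ were bounded, \eqref{gronwall} and \eqref{norm2} would give $W^k(0)\to0$ along it. Hence $T_k\to\infty$.

We extract a diagonal subsequence. The translated winds converge weakly-$*$, and the bounds of (H) pass to the limit. The residuals tend to $0$ by \eqref{norm2}. By (C), $U_1^k$ and $U^k_2$ converge, uniformly on compact time intervals, to admissible solutions $U_1,U_2$ on $(-\infty,0]$. The coefficients of $L^k$ converge in the same way to those of the associated operator $L$.

By \eqref{norm1} and \eqref{gronwall}, $W^k$ is bounded in $\EE(I)$ for each compact $I$. We may assume that it converges weakly, and strongly in $C(I;H^{-1})$ by Ascoli's theorem, to some $W=(\eta,n)\in\EE(I)$. In the limit,
$$
LW=0,\qquad\norm{W(s)}\le e^{-\gamma s},\qquad\eta=0\ \text{ on }(-\infty,0]\times\omega.
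$$
If $\omega\ne\Omega$, Lemma \ref{lem:analytic} shows that $\eta(s)$ is analytic in the connected set $\Omega$. In both cases of (H) we thus have $\eta=0$ everywhere. Lemma \ref{lem:coast} then gives $n=0$. So $W^k\to0$ in $C(I;H^{-1})$ for each compact $I$.

Finally, apply \eqref{quasi} to $W^k$ on $[-T,0]$, with a rate $\gamma'\in(\gamma,\gamma_*)$, and let $k\to\infty$. By \eqref{norm1}, we get $1\le Ke^{-2(\gamma'-\gamma)T}$ for every $T>0$. This is impossible, and Theorem \ref{thm2} is proved. \hfill$\square$

\subsection{Necessity of the subcritical condition}

Estimate \eqref{main} cannot hold near a flow that is critical or supercritical somewhere, and the rate $\gamma_*$ is optimal up to the factor $\kappa^2$.

\begin{prop}
Let $U$ be a steady solution, smooth in $\Omega$, and let $\gamma,K>0$. Suppose that for every $t>0$ and every smooth $W=(\eta,n)$ on $[0,t]\times\Omega$, with compact support and $\partial_t\eta+\dvg n=0$, estimate \eqref{main} holds on $[0,t]$ for the pair $(U+\eps W,U)$ when $\eps$ is small. Then $A\gamma\le\inf_\Omega(gh-\abs v^2)$.
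\end{prop}

\noindent\emph{Proof.} Divide by $\eps$ and let $\eps\to0$. Then $W$ satisfies \eqref{main} with $d=\norm\eta_{-1}+\norm q_{-1}$, where $LW=(0,q)$, $u=v$ and $C=gh\,\mathrm{Id}-v\otimes v$. Fix a unit vector $\xi$ and $\chi\in C_c^\infty(\Omega)$. Put $c=\xi\cdot C\xi$, $b=\chi e^{-ct/A}$, and
$$
n_j=\frac{b}{Aj}\,\sin(j\xi\cdot x)\,C\xi,\qquad\eta_j=\chi\cos(j\xi\cdot x)-\int_0^t\dvg n_j\,ds.
$$
Then, uniformly on bounded time intervals, $\eta_j=b\cos(j\xi\cdot x)+O(1/j)$ and
$$
\eta_jC-A\nabla n_j=b\,(C-C\xi\otimes\xi)\cos(j\xi\cdot x)+O(1/j).
$$
The matrix $C-C\xi\otimes\xi$ annihilates $\xi$. Hence $q_j$ and $\eta_j$ tend to $0$ in $H^{-1}$ as $j\to\infty$. In the limit, $\norm{\chi e^{-ct/A}}\le Ke^{-\gamma t}\norm\chi$ for all $t$ and $\chi$. This forces $c\ge A\gamma$ everywhere, for every $\xi$. \hfill$\square$

\section{Observer design for sparse and noisy measurements}\label{sec:obs}

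\subsection{Measurements}

Time is divided into windows $I_k=[kT,(k+1)T]$. A \emph{sampling of mesh $\delta$} of $I_k$ is a partition of $I_k\times\omega$, up to a null set, into finitely many cells $Z_i=J_i\times Q_i$, together with times $s_i\in J_i$. The $J_i$ are intervals, and the cells have positive measure and diameter at most $\delta$. One number is measured per cell:
$$
y^k_i=(\mathcal Hh)_i+\zeta_i^k,\qquad(\mathcal Hh)_i=\frac1{\abs{Q_i}}\int_{Q_i}h(s_i,x)\,dx,
$$
where $\zeta^k$ is the noise. The measurements need not be simultaneous, and the sampling may change from one window to the next.

Fix a Gaussian kernel $\varphi(t,x)=\exp(-\alpha_0t^2-\alpha_1\abs x^2)$, with $\alpha_0,\alpha_1>0$. Misfits are measured after smoothing, by the Euclidean norm
$$
\abs y_\varphi=\Bigl\|\varphi*\sum_iy_i\mathbf 1_{Z_i}\Bigr\|_{L^2(\RR^3)}.
$$

\subsection{A variational observer}

Let $\hat U_0\in L^2(\Omega)^3$ be any initial guess. Given $\hat U_k$, choose a global minimizer $V=(h_V,m_V)$, among the admissible flows on $I_k$, of
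\begin{equation}\label{cost}
\mathcal C_k(V)=\rho^2\norm{V(kT)-\hat U_k}^2+\Lambda^2\abs{\mathcal Hh_V-y^k}_\varphi^2+\Lambda^2\norm{r[V]}^2_{L^2(I_k;H^{-1})},
\end{equation}
and set $\hat U_{k+1}=V((k+1)T)$. The three terms are the usual background, observation and model terms of weak-constraint 4D-Var. The kernel is isotropic, so the cost does not depend on the origin or the orientation of the frame, as advocated in \cite{AB}.

\begin{thm}\label{thm3}
Assume (H) and let $0<\gamma<\gamma_*$. There exist $T,\Lambda,\delta>0$ such that the following holds, with $\rho=e^{-\gamma T}/3$, for every admissible flow $U$ on $[0,\infty)$, all samplings of mesh at most $\delta$, every noise and every initial guess.

The cost \eqref{cost} has minimizers. For any choice of them, the errors $e_k=\norm{\hat U_k-U(kT)}$ satisfy
\begin{equation}\label{rec}
e_{k+1}\le e^{-\gamma T}e_k+3\Lambda\bigl(\abs{\zeta^k}_\varphi+\norm{r[U]}_{L^2(I_k;H^{-1})}\bigr).
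\end{equation}
In particular, let $U$ be a solution.
\begin{enumerate}
\item Without noise, $e_k\le e^{-\gamma kT}e_0$.
\item Suppose that each window has $N$ cells of equal measure, and that within each window the $\zeta^k_i$ are centred and uncorrelated, with variances at most $\sigma^2$. Then $e_k\le e^{-\gamma kT}e_0+\Xi_k$, where the random variables $\Xi_k$ satisfy
$$
\sup_k\ \bigl(\mathbb E\,\Xi_k^2\bigr)^{1/2}\le\frac{3\Lambda T\abs\omega\,\norm\varphi_{L^2}}{1-e^{-\gamma T}}\ \frac\sigma{\sqrt N}.
$$
\end{enumerate}
\end{thm}

One finite sampling thus works for all admissible flows, and without noise the error tends to zero with no refinement of the mesh. When $U$ is a solution, the minimization may be restricted to admissible solutions (strong-constraint 4D-Var), with the same proof.

\subsection{Proof of Theorem \ref{thm3}}

We first turn Theorem \ref{thm2} into an estimate by finitely many measurements. Below, residuals are measured in $L^2(I_k;H^{-1})$.

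\begin{lem}\label{lem:window}
There exist $T,\Lambda,\delta>0$ such that, for any sampling of $I_k$ of mesh at most $\delta$, the difference $W=(\eta,n)$ of two admissible flows on $I_k$ satisfies
\begin{equation}\label{window}
\norm{W((k+1)T)}\le\rho\norm{W(kT)}+\Lambda\bigl(\abs{\mathcal H\eta}_\varphi+\norm{r[U_1]}+\norm{r[U_2]}\bigr).
\end{equation}
\end{lem}

\noindent\emph{Proof.} Write $\bar r=\norm{r[U_1]}+\norm{r[U_2]}$. Apply Theorem \ref{thm2} with a rate $\gamma'\in(\gamma,\gamma_*)$, and let $K_1$ be its constant. Fix $T$ so large that $K_1e^{-\gamma'T}\le e^{-\gamma T}/6=\rho/2$. Then
\begin{equation}\label{w1}
\norm{W((k+1)T)}\le\frac\rho2\norm{W(kT)}+K_1\norm\eta_{L^2(I_k;H^{-1}(\omega))}+K_1\bar r.
\end{equation}
From now on $\eta$ is restricted to $I_k\times\omega$ and extended by zero. Let $\norm\eta_1$ be its norm in $H^1(I_k;L^2(\omega))$. By \eqref{gronwall},
\begin{equation}\label{w2}
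\norm\eta_1\le K_2\bigl(\norm{W(kT)}+\bar r\bigr).
\end{equation}
The space $H^1(I_k;L^2(\omega))$ embeds compactly in $L^2(I_k;H^{-1}(\omega))$. Convolution with $\varphi$ is injective, since the Fourier transform of $\varphi$ does not vanish. So \eqref{ehrling} gives
\begin{equation}\label{w3}
\norm\eta_{L^2(I_k;H^{-1}(\omega))}\le\eps\norm\eta_1+K_\eps\norm{\varphi*\eta}_{L^2(\RR^3)}.
\end{equation}

Let $\bar\eta$ be obtained by averaging $\eta$ on each cell $Z_i$. If $\norm w_{L^2(\RR^3)}=1$, the oscillation of $\varphi*w$ on a cell is at most $\delta\norm{\nabla_{t,x}\varphi}_{L^2}$. By duality, $\norm{\varphi*(\eta-\bar\eta)}_{L^2}\le K\delta\norm\eta_{L^1}$. Next, on $Z_i$ we have
$$
\abs{\bar\eta-(\mathcal H\eta)_i}\le\frac1{\abs{Q_i}}\int_{Z_i}\abs{\partial_t\eta}.
$$
So the $L^1$ norm of $\bar\eta-\sum_i(\mathcal H\eta)_i\mathbf 1_{Z_i}$ is at most $\delta\norm{\partial_t\eta}_{L^1(I_k\times\omega)}$. With Young's convolution inequality, we conclude that
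\begin{equation}\label{w4}
\norm{\varphi*\eta}_{L^2(\RR^3)}\le\abs{\mathcal H\eta}_\varphi+K_3\,\delta\,\norm\eta_1.
\end{equation}
None of these constants depends on $k$ or on the sampling. Choose $\eps$, and then $\delta$, so that $K_1K_2(\eps+K_\eps K_3\delta)\le\rho/2$. Then \eqref{w1}-\eqref{w4} give \eqref{window}. \hfill$\square$

\medskip
What remains is the usual argument of moving horizon estimation (see e.g. \cite{KM}). A minimizing sequence for \eqref{cost} has bounded residuals, so minimizers exist by (C) and weak lower semicontinuity. Let $V$ be one, and put $b_k=\abs{\zeta^k}_\varphi+\norm{r[U]}$. The true flow is a competitor, so
$$
\mathcal C_k(V)^{1/2}\le\mathcal C_k(U)^{1/2}\le\rho e_k+\Lambda b_k.
$$
Apply \eqref{window} to $V-U$. The triangle and Cauchy-Schwarz inequalities give
\begin{align*}
e_{k+1}&\le\rho\norm{V(kT)-\hat U_k}+\Lambda\abs{\mathcal Hh_V-y^k}_\varphi+\Lambda\norm{r[V]}+\rho e_k+\Lambda b_k\\
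&\le(\sqrt3+1)(\rho e_k+\Lambda b_k).
\end{align*}
This proves \eqref{rec} and the first consequence.

For the second one, take $\Xi_k=3\Lambda\sum_{j<k}e^{-\gamma T(k-1-j)}\abs{\zeta^j}_\varphi$. Since the noises are uncorrelated and $\abs{Z_i}=T\abs\omega/N$,
$$
\mathbb E\abs{\zeta^j}_\varphi^2\le\sigma^2\sum_i\norm{\varphi*\mathbf 1_{Z_i}}^2_{L^2}\le\sigma^2\norm\varphi_{L^2}^2\,\frac{T^2\abs\omega^2}{N}.
$$
Minkowski's inequality completes the proof. \hfill$\square$

\section{Conclusion}\label{sec:ccl}

In the non-linear wind-driven shallow water model, the height determines the currents of any solution with locally Lipschitz velocity, because rotation reveals the wall shear on a no-slip coast. For regular subcritical flows and a spatially analytic wind, finitely many height measurements per window in any open region suffice to track the whole state. The convergence is exponential, and the error due to noise is of order $\sigma/\sqrt N$.

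These results have the following limits.
\begin{enumerate}
\item The bounds \eqref{adm} are assumptions on the observed flow. We do not prove that solutions with large data remain regular or subcritical.
\item The constant of Theorem \ref{thm2} comes from a compactness argument, so $T$, $\Lambda$ and $\delta$ are not explicit. They should be expected to deteriorate when $\omega$ or $A$ is small.
\item The observer requires the global minimum of a non-convex cost. Whether an observer as cheap as that of \cite{AB} can have the same guarantees remains open.
\item The proofs use the viscous term $A\Delta(hv)$ of \cite{JJG,JG,AB}. Other viscosity laws change both \eqref{Z} and the damping of the small scales, and are not covered.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:ift}}

We use the method of majorants. Write $\Phi(a,w)=\mathcal Lw+\Psi(a,w)$ and $\Psi=\sum\Psi_{jk}$. Here $\Psi_{jk}$ is given by a map that is $j$-linear in $a$ and $k$-linear in $w$, of norm at most $K_1\varrho^{-j-k}$. The sum runs over $(j,k)\ne(0,0),(0,1)$. Thus $\norm{\partial_w\Psi(a,w)}=O(\abs a+\norm w)$.

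We construct homogeneous polynomials $P_l:\RR^2\to X$, of degree $l$, such that $S_l=P_1+\dots+P_l$ satisfies
\begin{equation}\label{taylor}
w(a)=S_l(a)+O(\abs a^{l+1}).
\end{equation}
The lower bound on $\mathcal L$ gives $\norm{w(a)}=O(\abs a+\norm{w(a)}^2)$. As $w(a)\to0$, \eqref{taylor} holds for $l=0$, with $S_0=0$.

Assume \eqref{taylor} for some $l$. Then $\Psi(a,w(a))=\Psi(a,S_l(a))+O(\abs a^{l+2})$, so
$$
\mathcal L\bigl(w(a)-S_l(a)\bigr)=-\Phi(a,S_l(a))+O(\abs a^{l+2}).
$$
The analytic function $-\Phi(a,S_l(a))$ is therefore $O(\abs a^{l+1})$. Let $Q$ be its homogeneous part of degree $l+1$, which is also that of $-\Psi(a,S_l(a))$. We have
$$
Q(a)=\lim_{s\to0}s^{-l-1}\mathcal L\bigl(w(sa)-S_l(sa)\bigr).
$$
The range of $\mathcal L$ is closed, so it contains the values of $Q$. The polynomial $P_{l+1}=\mathcal L^{-1}Q$ gives \eqref{taylor} at order $l+1$.

By the scalar analytic implicit function theorem, the equation
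$$
y=KK_1\sum_{(j,k)\ne(0,0),(0,1)}(s/\varrho)^j(y/\varrho)^k
$$
has a convergent solution $y=\sum_{l\ge1}y_ls^l$. Comparing the two recursions gives $\sup_{\abs a\le1}\norm{P_l(a)}\le y_l$, by induction on $l$. Hence $S=\sum P_l$ is analytic near $0$.

By \eqref{taylor}, the analytic function $\Phi(a,S(a))$ vanishes to infinite order at $0$, so it vanishes near $0$. Therefore
$$
\norm{w(a)-S(a)}\le K\norm{\Psi(a,w(a))-\Psi(a,S(a))}\le K'\abs a\,\norm{w(a)-S(a)},
$$
and $w(a)=S(a)$ for small $a$. \hfill$\square$

\end{document}
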